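# Short Proofs for Min-max Capacitated Path Covers with a Single Depot

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Xu studied how to cover the customers of a metric space by $k$ paths from one depot, with at most $Q$ customers per trip, so that the last service ends as early as possible. They obtained a ratio of 5 when a path may contain several trips, a ratio of $7+\epsilon$ when it may contain only one, and a lower bound of $3/2$ for both problems unless $\mathbf{P}=\mathbf{NP}$. We give short, self-contained proofs of all three results. For single trips, one sliding-window induction replaces their splitting, rebalancing and binary search, and lowers the ratio to 5. For hardness, one counting argument replaces their gadget analysis and covers both problems. For multiple trips, we keep the classical ingredients and shorten the analysis.

*Keywords:* approximation algorithm, vehicle capacity, min-max path cover, sliding window

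## 1 Introduction

When a fleet delivers urgent supplies, what matters is when the last customer is served. A vehicle need not return after its final delivery, but it carries a limited load and may or may not be able to reload. Xu and Xu [10] modelled these two situations as the Min-max Capacitated Path Cover Problem with Multiple Trips (CPCPMT) and with Single Trips (CPCPST).

An instance $\mathcal I=(G,r,J,w,h,k,Q)$ has a complete graph $G$ on $V=\{r\}\cup J$, with a depot $r$ and $n=|J|\ge1$ customers. The travel times $w$ are non-negative and symmetric, and satisfy $w(v,v)=0$ and the triangle inequality. As in [10], distinct vertices may be at distance zero. The service times $h$ are non-negative, with $h(r)=0$. There are $k$ vehicles, each of integer capacity $Q\ge1$.

A *path* is a sequence of vertices that begins at $r$, and a *trip* is a maximal run of consecutive customers in it. A solution to the CPCPMT consists of $k$ paths that together contain each customer once, with at most $Q$ customers in every trip. The CPCPST allows at most one trip per path, and its instances are assumed to be feasible, that is, $kQ\ge n$. The cost of a path is its total travel and service time. The cost of a solution is that of its most expensive path, and $opt$ denotes the minimum for the problem under discussion. At most $n$ vehicles can serve customers, so we assume $k\le n$.

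**Related work.** Frederickson, Hecht and Kim [5] obtained min-max routes by cutting one tour into pieces of equal length. Haimovich and Rinnooy Kan [6], and Altinkemer and Gavish [3], handled capacity by returning to the depot after every $Q$ customers, with the best offset. The multiple-trip algorithm of [10] combines these ideas. The single-trip algorithm of [10] guesses the optimum by binary search, splits a tour by length, and then repeatedly fills the emptiest segment from the fullest. The hardness proof of [10] uses a gadget with six new vertices and sixteen edges per triple, and a list of eight paths through it.

Xu, Xu and Li [11] report a ratio of $\max\{5-2/k,4\}$ and a lower bound of $3/2$ for a capacitated single-depot path cover problem. We know that article only from its abstract, so we compare proofs with [10] and claim no priority for any ratio. Das, Jain and Kumar [4] treat capacitated tree covers with no root or with several roots, by a much longer argument with a much larger constant.

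**Our results.** We prove the following theorem, which contains the three main results of [10].

**Main Theorem.** *For the single-depot problems defined above:*

1. *unless $\mathbf P=\mathbf{NP}$, neither problem has a polynomial-time $(3/2-\epsilon)$-approximation algorithm for any $\epsilon>0$, even if $h=0$ and $Q=3$ (Section 2);*
2. *the min-max CPCPMT has a polynomial-time 5-approximation algorithm (Section 4);*
3. *the min-max CPCPST has a polynomial-time 5-approximation algorithm (Section 5).*

The main simplification is Lemma 2(b) in Section 3. It gives each vehicle a legal load from the start, so nothing has to be guessed or repaired. Its idea is to slide a window, remove it and recurse, which is known from splitting necklaces with two colours; see Alon and Graur [2] and the account in [1]. To use it for routing, we make the removed window pay for the edge that closes the gap.

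Part 1 adapts the dummy jobs in the scheduling reduction of Lenstra, Shmoys and Tardos [8]. Part 2 is a streamlining rather than a new method. Like [10], it rests on the ideas of [3, 5, 6], all of which are proved here in the form needed.

## 2 Inapproximability Results

In 3-dimensional matching (3DM), we are given disjoint sets $X,Y,Z$ of equal size and a set of triples $\mathcal M\subseteq X\times Y\times Z$. It is NP-complete to decide whether there is a *perfect matching*, a subset of $\mathcal M$ that contains every element exactly once [7]. We may assume that every element lies in some triple.

**Theorem 1.** *Unless $\mathbf P=\mathbf{NP}$, neither the min-max CPCPST nor the min-max CPCPMT has a polynomial-time $(3/2-\epsilon)$-approximation algorithm for any $\epsilon>0$, even if $h=0$ and $Q=3$.*

*Proof.* Let $t(x)$ be the number of triples that contain $x\in X$. Build an unweighted graph whose nodes, called *sites*, are the depot $r$ and the following:

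- one *inner* site for each triple, holding two customers;
- one *outer* site for each element of $Y\cup Z$, holding two customers;
- $t(x)-1$ *outer* sites for each $x\in X$, holding one customer each.

Join each inner site to $r$ and to the outer sites of its three elements. Let $w(u,v)$ be the graph distance between the sites of $u$ and $v$. Put $h=0$ and $Q=3$, and let $k$ be the number of outer sites.

Suppose that there is a perfect matching. Send one vehicle to each outer site. The vehicle of an element of $Y\cup Z$ goes through the matching triple of that element and serves one customer there. The $t(x)-1$ vehicles of $x$ go through the $t(x)-1$ non-matching triples that contain $x$, one each, and serve both customers there. All customers are served, and each path is a single trip with three customers and cost 2.

Conversely, take a solution of cost at most 2, with multiple trips allowed. Outer sites are at distance 2 from $r$, and every change of site costs at least 1. Hence a path that reaches an outer site ends there and is a single trip. It visits at most one inner site, which must be adjacent to that outer site. There are $k$ paths and $k$ outer sites, so each outer site has exactly one path, and there are no other paths. In particular, the path of an element of $Y\cup Z$ has room for only one inner customer.

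For each $x\in X$, choose a triple $(x,y,z)$ that none of the $t(x)-1$ paths of $x$ visits. Its two customers must be served by the paths of $y$ and $z$, one each. No path visits two inner sites, so the chosen triples are disjoint and form a perfect matching.

Costs are integers. Thus, in both problems, $opt\le2$ if there is a perfect matching and $opt\ge3$ otherwise. A $(3/2-\epsilon)$-approximation algorithm would distinguish these cases. □

## 3 Tour Splitting

Let $c(u,v)=w(u,v)+h(v)$ be the time needed to move from $u$ to $v$ and serve $v$. A *step* of a sequence $S$ is a pair of consecutive entries, and the cost $c(S)$ is the sum of $c$ over its steps. For a path from $r$, this is exactly the cost defined in Section 1.

Compute a minimum spanning tree $T$ of $G$. As in the usual tree-doubling heuristic (see [9]), list the vertices in the order in which a depth-first traversal of $T$ from $r$ first meets them. Call the list $L=(r,v_1,\dots,v_n)$, and put

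$$\lambda=\max\Big\{\max_{v\in V}c(r,v),\ \frac{c(L)}{2k}\Big\}.$$

Placing $r$ in front of any sequence then adds at most $\lambda$ to its cost. Moreover,

$$c(u,v)\le w(r,u)+c(r,v)\le2\lambda\qquad\text{for all }u,v\in V. \tag{1}$$

**Lemma 1.** *In both problems, $\lambda\le opt$.*

*Proof.* The path that serves $v$ costs at least $c(r,v)$. The $k$ paths of an optimal solution form a connected spanning subgraph, so $w(T)+h(J)\le k\cdot opt$. The list $L$ shortcuts a walk that uses each edge of $T$ twice, so $c(L)\le2w(T)+h(J)\le2k\cdot opt$. □

The next lemma splits a sequence by cost, and shows that equal sizes can be had for an extra $2\lambda$ per part.

**Lemma 2.** *Let $j\ge1$ be an integer, and let $S$ be a sequence of vertices with $c(S)\le jB$. The following can be done in polynomial time.*

*(a) $S$ can be cut into $j$ consecutive, possibly empty, segments of cost at most $B$ each.*

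*(b) If $S$ has $jq$ entries for an integer $q\ge1$, it can be partitioned into $j$ subsequences, each with $q$ entries and cost at most $B+2\lambda$.*

*Proof.* (a) Label each entry with the cost of the prefix that ends there. Group the labels by the intervals $[0,B],(B,2B],\dots,((j-1)B,jB]$. Each non-empty group is a segment, whose cost is its last label minus its first.

(b) We use induction on $j$. A *window* consists of $q$ consecutive entries. Call it *light* if it costs at most $B+2\lambda$, and *heavy* otherwise. Cut $S$ into $j$ disjoint windows. The cheapest costs at most $B$, so it is light. If all are light, as happens when $j=1$, we are done.

Otherwise, slide from a light window towards a heavy one, one position at a time. At some point a light window $W$ is followed by a heavy window $W'$. Take $W$ as one part, and delete its entries from $S$. Only one entry of $W'$ lies outside $W$, so *every step of $W'$ disappears*. At most one new step appears, across the gap, and it costs at most $2\lambda$ by (1). The remaining sequence therefore has $(j-1)q$ entries and cost at most

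$$c(S)-c(W')+2\lambda<jB-(B+2\lambda)+2\lambda=(j-1)B.$$

Induction supplies the other $j-1$ parts. There are at most $j$ rounds, each examining at most $jq$ windows. □

## 4 Approximation Algorithm for the Min-max CPCPMT

With multiple trips, we first insert the reloads and then split by cost.

**Algorithm 1** (CPCPMT).
*Input:* an instance $\mathcal I$. *Output:* $k$ paths.

1. Compute $L$. Divide the customers $v_i$ into $Q$ classes according to $i \bmod Q$, and let $A$ be a class that minimizes $\sum_{v\in A}w(r,v)$. (If $Q>n$, simply take $A=\emptyset$.)
2. Obtain $S$ from $L$ by inserting $r$ just before each customer of $A$.
3. Split $S$ by Lemma 2(a), with $j=k$ and $B=c(S)/k$. Place $r$ in front of each segment.

**Theorem 2.** *Algorithm 1 is a polynomial-time 5-approximation algorithm for the min-max CPCPMT.*

*Proof.* Each step takes polynomial time. Among any $Q+1$ consecutive customers of $L$, one of the last $Q$ belongs to $A$. Hence every trip has at most $Q$ customers, and the output is feasible.

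In an optimal solution, measure the length of each trip from the depot visit that precedes it. These lengths sum to at most $k\cdot opt$. Each trip has at most $Q$ customers $v$, and its length is at least $w(r,v)$ for each of them. Therefore

$$\sum_{v\in A}w(r,v)\le\frac1Q\sum_{v\in J}w(r,v)\le k\cdot opt.$$

Inserting $r$ between $u$ and $v$ adds $w(u,r)+w(r,v)-w(u,v)\le2w(r,v)$ to the cost. Thus $c(S)\le2k\lambda+2k\cdot opt$, and Lemma 1 gives $B\le4\,opt$. Every output path costs at most $\lambda+B\le5\,opt$. □

## 5 Approximation Algorithm for the Min-max CPCPST

With single trips, the splitting itself enforces the capacity.

**Algorithm 2** (CPCPST).
*Input:* an instance $\mathcal I$ with $kQ\ge n$. *Output:* $k$ paths.

1. Compute $L$ and $\lambda$, and put $q=\lceil n/k\rceil$. Let $S$ consist of $kq-n$ copies of $r$, followed by $v_1,\dots,v_n$.
2. Split $S$ by Lemma 2(b), with $j=k$ and $B=2\lambda$. Place $r$ in front of each subsequence.

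**Theorem 3.** *Algorithm 2 is a polynomial-time 5-approximation algorithm for the min-max CPCPST.*

*Proof.* The sequence $S$ has $kq<2n$ entries, and $c(S)\le c(L)\le2k\lambda$. So Lemma 2(b) applies, and the running time is polynomial. In each subsequence, all copies of $r$ precede all customers. Each output path therefore has at most one trip, with at most $q\le Q$ customers. Its cost is at most $\lambda+(B+2\lambda)=5\lambda$, which is at most $5\,opt$ by Lemma 1. □

Theorems 1, 2 and 3 together prove the Main Theorem.

## 6 Concluding Remarks

Both ratios arise as $5=1+2+2$. Reaching the first customer accounts for $opt$, and a share of the doubled tree for $2\,opt$. Capacity accounts for the last $2\,opt$, spent on reloading with multiple trips and on closing a gap with single trips.

We have not treated the multiple-depot extensions in Section 6 of [10]. Inequality (1) relies on a common depot, so Lemma 2(b) does not carry over to them directly.
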